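\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[McDiarmid's inequality for Markov chains]{McDiarmid's Inequality for Markov Chains:\\ Mixing Times versus Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

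\begin{abstract}
We prove that McDiarmid's inequality for a lazy Markov chain is equivalent to mixing in total variation. For every such chain, the best constant lies between $ct/\log(2t)$ and $Ct$, where $t$ is an averaged mixing time, and both ends are attained. We also determine what a spectral gap gives for general functions of a trajectory, which answers a question of Huang and Li. The relaxation time has to be multiplied by an entropy of the invariant distribution, and this factor is optimal for every distribution on a finite set. The main tool is a Markov chain on pairs of states that explores the trajectory from the inside out.
\end{abstract}
\maketitle

\section{Introduction}
Concentration inequalities for Markov chains come in two families. Those for sums $\sum_k g(u_k)$ are governed by a spectral gap \cite{Lezaud,LeonPerron,Paulin,HLBernstein}. Those for general functions $f(u_1,\dots,u_n)$ are stated in terms of a mixing time \cite{Marton,Rio,Samson,Paulin}, which can be much larger than the inverse gap. It is natural to ask whether this difference is real or is only a feature of the proofs.

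The question matters in the estimation of transition matrices. Let $\mtx{P}$ be a transition matrix with invariant distribution $\mu$, and let $\mtx{R}_n$ be the matrix of empirical transition frequencies, which estimates $\mtx{D}_\mu\mtx{P}=[\mu(u)p(u,v)]$. Huang and Li \cite{HL} proved tail bounds for each entry of $\mtx{R}_n-\mtx{D}_\mu\mtx{P}$ in terms of the iterated Poincar\'e gap (IP gap) $\eta_p(\mtx{P})$ of \cite{Chatterjee,HLBernstein}, which is positive for every finite irreducible chain. A norm of the error is not a sum. They therefore asked for a concentration inequality, based on the IP gap, for general functions of $n$ variables.

We say that $f$ has \emph{differences} $c_1,\dots,c_n$ if changing only its $i$th variable changes its value by at most $c_i$. The \emph{McDiarmid constant} $K(\mtx{P})$ is the least $K\in[1,\infty]$ such that, for all $n$ and all such $f$, the stationary chain satisfies
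\begin{equation}\label{eq:K}
\log\E\, e^{f-\E f}\leq\frac K8\sum_{i=1}^nc_i^2,\qquad f=f(u_1,\dots,u_n).
\end{equation}
Independent variables have $K=1$ \cite{McDiarmid}. We compare $K(\mtx{P})$ with the averaged mixing time
\begin{equation}\label{eq:tbeta}
t_\beta(\mtx{P}):=\inf\big\{t\geq1:\ \beta(n)\leq2e^{-n/t}\text{ for all }n\geq 0\big\},\qquad
\beta(n):=\E_{x\sim\mu}\|\mtx{P}^n(x,\cdot)-\mu\|_{\TV}.
\end{equation}
This is at most a constant times the usual mixing time $\tmix$, and it has the same order as $\tmix$ for random walks on finite groups.

Our first result says that concentration and mixing are the same property, chain by chain. A chain is \emph{lazy} if it stays in place with probability at least $1/2$ from every state.

\begin{theorem}\label{thm:intro1}
For every lazy stationary Markov chain with $K(\mtx{P})<\infty$ or $t_\beta(\mtx{P})<\infty$, both quantities are finite and
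\[c\,\frac{t_\beta(\mtx{P})}{\log(2t_\beta(\mtx{P}))}\leq K(\mtx{P})\leq C\,t_\beta(\mtx{P}),\]
where $c,C>0$ are absolute constants. Each bound is attained, up to a constant, by a family of lazy reversible chains with $t_\beta\to\infty$.
\end{theorem}

The lower bound is the main point. It is a converse to the inequalities of Marton and Paulin, and it involves neither the number of states nor reversibility. For example, the lazy random walk on \emph{every} bounded-degree expander with $d$ vertices has $K\gtrsim\log d/\log\log d$, although its spectral gap is of order one. Thus no notion of spectral gap can take the place of the mixing time in \eqref{eq:K}.

Our second result is the inequality that the IP gap does provide. The cost is the following entropy of the invariant distribution:
\begin{equation}\label{eq:L}
L(\mu):=\min\Big\{L\in\mathbb{N}_+:\ \mu\big\{x:\mu(x)\geq e^{-L}\big\}\geq 1/L\Big\}.
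\end{equation}
It is at most $2+H(\mu)$, where $H$ is the Shannon entropy, so it is insensitive to rare states. We call $f$ \emph{$\kappa$-edit-Lipschitz} if deleting one entry of its argument and inserting one entry anywhere changes its value by at most $\kappa$. This class contains the symmetric functions with bounded differences and the Lipschitz functions of $\mtx{R}_n$. Some such restriction is unavoidable: the chain that alternates between $1$ and $-1$ has $\eta_p=2$, yet $\sum_{k\le n}(-1)^ku_k=\pm n$.

\begin{theorem}\label{thm:intro2}
For any stationary Markov chain, any $\kappa$-edit-Lipschitz $f=f(u_1,\dots,u_n)$ and any $t>0$,
\[\PP\{|f-\E f|\geq t\}\leq2\exp\left(-\frac{c\,\eta_p(\mtx{P})\,t^2}{L(\mu)\,n\kappa^2}\right),\]
where $c>0$ is an absolute constant.
\end{theorem}

Finally, $L(\mu)$ is the correct factor for each individual $\mu$, and not only in the worst case.

\begin{theorem}\label{thm:intro3}
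Let $\mu$ be a fully supported distribution on a finite set with at least two points, and let $0<\eta\leq1/4$. Then
\[c\,\frac{L(\mu)}{\eta}\leq\sup_{\mtx{P}}K(\mtx{P})\leq C\,\frac{L(\mu)}{\eta},\]
where $\mtx{P}$ ranges over the lazy $\mu$-reversible transition matrices with spectral gap at least $\eta$, and $c,C>0$ are absolute constants.
\end{theorem}

The lower bound is witnessed by functions of $\mtx{R}_n$, so it also shows that Theorem~\ref{thm:intro2} is sharp.

Section~\ref{sec:main} fixes the notation, gives the full statements and reviews earlier work. Section~\ref{sec:induced} studies three auxiliary chains induced by $\mtx{P}$, and Section~\ref{sec:bounds} uses them to prove the main inequalities. Section~\ref{sec:optimal} proves the optimality of $L(\mu)$. Appendix~\ref{sec:appendix} contains the examples that attain the two bounds of Theorem~\ref{thm:intro1}.

\section{Concentration and mixing of Markov chains}\label{sec:main}
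This section states our results in full. Their proofs are in Sections~\ref{sec:bounds} and~\ref{sec:optimal}.

\subsection{Fundamentals}
\subsubsection{Notation}
Bold capitals denote matrices and kernels. Unless we say that it is finite, the state space $\Omega$ is an arbitrary standard Borel space, and all functions are measurable. We write $\mu(x)$ for $\mu(\{x\})$, and $L(\mu)=\infty$ if $\mu$ has no atoms. The letters $c,C$ denote positive absolute constants that may change from line to line. For probability measures, $\|\nu-\nu'\|_{\TV}=\sup_A|\nu(A)-\nu'(A)|$. For matrices, $\|\mtx{M}\|_{\TV}=\frac12\sum_{u,v}|\mtx{M}(u,v)|$. When $\Omega$ is finite, $d=|\Omega|$ and
\[\mtx{R}_n(u,v)=\tfrac1n\,\#\{1\leq k\leq n:\ (u_k,u_{k+1})=(u,v)\}.\]

\subsubsection{Mixing and concentration}
Let $\{u_k\}_{k\in\mathbb{Z}}$ be the stationary chain with kernel $\mtx{P}$ and marginal $\mu$, and let $\mtx{P}^*$ be its time reversal. We write $\pi_n$ for the law of $(u_0,u_n)$, which is $\mtx{D}_\mu\mtx{P}^n$ in the finite case, and we set $\pi_\infty=\mu\otimes\mu$. With $\Delta_n(x)=\|\mtx{P}^n(x,\cdot)-\mu\|_{\TV}$, we have
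\[\beta(n)=\int\Delta_n\,d\mu=\|\pi_n-\pi_\infty\|_{\TV}.\]
This is the absolute regularity coefficient of the chain \cite{Bradley}. Both $\Delta_n(x)$ and $\beta(n)$ are nonincreasing in $n$. Since $\min\{1,z\}\leq z^{1/\log_2A}$ for $A\geq2$,
\begin{equation}\label{eq:prefactor}
\beta(n)\leq Ae^{-n/S}\text{ for all $n$, with }A\geq2,\ S\geq1\quad\Longrightarrow\quad t_\beta\leq S\log_2A.
\end{equation}
For $0\leq a<b\leq\infty$, the \emph{overlap} of the lags $a$ and $b$ is
\[\delta(a,b):=1-\|\pi_a-\pi_b\|_{\TV}.\]
It is the total mass of the measure $\pi_a\wedge\pi_b$. A lazy chain has $\pi_1\geq\pi_0/2$, and hence $\delta(0,1)\geq1/2$.

Applying \eqref{eq:K} to multiples of $f$ gives
\begin{equation}\label{eq:tail}
\PP\{\pm(f-\E f)\geq t\}\leq\exp\left(-\frac{2t^2}{K\sum_ic_i^2}\right),\qquad\Var f\leq\frac K4\sum_ic_i^2.
\end{equation}

\subsubsection{Spectral gaps and entropy}
Let $\|\cdot\|_\mu$ denote the norm of $L_2(\mu)$ and the associated operator norm, and let $\mtx{\Pi}$ be the projection onto the constants. The IP gap and the pseudo spectral gap \cite{Paulin} are
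\[\eta_p(\mtx{P})=\inf_{\mtx{\Pi}h=0,\ h\neq0}\frac{\|(\mtx{I}-\mtx{P})h\|_\mu}{\|h\|_\mu},\qquad
\eta_{ps}(\mtx{P})=\sup_{k\geq1}\frac{1-\|\mtx{P}^k-\mtx{\Pi}\|_\mu^2}{k}.\]
We exclude the trivial case in which $\mu$ is a point mass, so that $\eta_p\leq2$. A lazy reversible chain with spectral gap $\eta$ has $\eta_p=\eta\leq\eta_{ps}$.

For discrete $\mu$, Markov's inequality gives $\mu\{x:\mu(x)<e^{-L}\}\leq H(\mu)/L$. Taking $L=\lceil H(\mu)\rceil+1$ shows that $L(\mu)\leq H(\mu)+2$. The uniform distribution on $d\ge2$ points has $L(\mu)=\lceil\log d\rceil$.

\subsection{Main results}
We begin with the full form of Theorem~\ref{thm:intro1}. Laziness is replaced there by the much weaker assumption that some two lags overlap.

\begin{theorem}\label{thm:equiv}
Let $\mtx{P}$ be a Markov kernel with invariant distribution $\mu$, and let $K=K(\mtx{P})$.
\begin{enumerate}
\item\label{it:upper} We have $K\leq Ct_\beta(\mtx{P})$.
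\item\label{it:converse} If $K<\infty$, $0\leq a<b\leq\infty$ and $\delta(a,b)>0$, then for all $k\geq0$,
\[\beta(a+k)\leq\frac{4}{\delta(a,b)}\left(1+\frac{8K}{b-a}\right)e^{-k/(8K)}.\]
In particular, a lazy chain satisfies $t_\beta(\mtx{P})\leq8K\log_2(72K)$.
\item\label{it:variance} Suppose that $\mtx{P}$ is lazy, and assume only that $\Var f\leq\frac V4\sum_ic_i^2$ for all $n$ and all $f$ with differences $c_i$. Then $\beta(r)\leq CV/\sqrt r$ for all $r\geq3$.
\item\label{it:start} Suppose that $\Omega$ is finite and $\mtx{P}$ is lazy and irreducible. Let $K_x\geq 1$ be the least constant in \eqref{eq:K} when the chain starts at $u_0=x$. Then
\[\|\mtx{P}^n(x,\cdot)-\mu\|_{\TV}\leq8K_xe^{-n/(2K_x)}\qquad\text{for all }n\geq0.\]
\end{enumerate}
\end{theorem}

Paulin \cite[Corollary 2.10]{Paulin} proved that $\max_xK_x\leq C\tmix$. Part~(\ref{it:start}) gives the converse bound $\max_xK_x\geq c\,\tmix/\log(2\tmix)$. We record three consequences of the first two parts.

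\begin{corollary}\label{cor:main}
The following statements hold.
\begin{enumerate}
\item Unless $\pi_0,\pi_1,\pi_2,\dots$ are pairwise singular, $K(\mtx{P})$ is finite if and only if $\beta(n)$ decays exponentially.
\item Let $t(\varepsilon)=\min\{n:\beta(n)\leq\varepsilon\}$. For every chain and every $0<\varepsilon<1/2$,
\[t(\varepsilon)\leq t(1-\varepsilon)+\big\lceil8K(\mtx{P})\log(4/\varepsilon^2)\big\rceil.\]
Hence a sequence of chains with $K=o(t(1/4))$ and $t(1/4)<\infty$ has cutoff for $\beta$.
\item The lazy simple random walk on any connected graph with $d\geq16$ vertices and degrees at most $D$ has $K\geq c_D\log d/\log\log d$, where $c_D>0$ depends only on $D$.
\end{enumerate}
\end{corollary}

The next theorem contains Theorem~\ref{thm:intro2}, its application to transition matrices, and the upper bound of Theorem~\ref{thm:intro3}.

\begin{theorem}\label{thm:gap}
Let $\mtx{P}$ be a Markov kernel with invariant distribution $\mu$.
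\begin{enumerate}
\item\label{it:edit} If $f:\Omega^n\to\R$ is $\kappa$-edit-Lipschitz, then
\[\log\E\,e^{f-\E f}\leq C\,\frac{L(\mu)}{\eta_p(\mtx{P})}\,n\kappa^2.\]
\item\label{it:mle} Let $\Omega$ be finite and $\mtx{P}$ irreducible. Let $\|\cdot\|_*\leq\|\cdot\|_{\TV}$ be any seminorm on matrices, and let $e_n$ be the stationary expectation of $\|\mtx{R}_n-\mtx{D}_\mu\mtx{P}\|_*$. If $u_1\sim\nu$, then for all $t>0$,
\[\PP\big\{\big|\|\mtx{R}_n-\mtx{D}_\mu\mtx{P}\|_*-e_n\big|\geq t\big\}\leq2\|\nu/\mu\|_\infty\exp\left(-\frac{c\,\eta_p(\mtx{P})\,nt^2}{L(\mu)}\right).\]
\item\label{it:pseudo} We have $K(\mtx{P})\leq CL(\mu)/\eta_{ps}(\mtx{P})$.
\end{enumerate}
\end{theorem}

Part~(\ref{it:mle}) is informative once $n\gtrsim L(\mu)/\eta_p(\mtx{P})$. At a constant fraction of this sample size, the error can still fluctuate on the scale of its whole range.

\begin{theorem}\label{thm:lower}
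There is an absolute constant $L_0$ with the following property. Let $\mu$ be a fully supported distribution on a finite set with $L(\mu)\geq L_0$, and let $0<\eta\leq1/4$. Then there are a lazy $\mu$-reversible transition matrix $\mtx{P}$ with spectral gap at least $\eta$, an integer $n\geq cL(\mu)/\eta$, and a seminorm $\|\cdot\|_*\leq\|\cdot\|_{\TV}$ such that, in stationarity,
\[\Var\|\mtx{R}_n-\mtx{D}_\mu\mtx{P}\|_*\geq c.\]
\end{theorem}

The seminorm depends on the chain. Theorem~\ref{thm:lower} therefore rules out a dimension-free inequality for all error norms at once, but it does not rule out one for a particular norm.

\subsection{Related works}
The implication from mixing to concentration has a long history. Marton \cite{Marton} treated contracting chains, Rio \cite{Rio} and Samson \cite{Samson} treated uniformly mixing processes, and Paulin \cite{Paulin} obtained the bound in terms of $\tmix$. Wolfer and Kontorovich \cite{WK} applied this bound to the total variation error of $\mtx{R}_n$. In terms of a gap, the mixing-time bound gives $K\lesssim\log(1/\mu_*)/\eta_{ps}$, where $\mu_*=\min_x\mu(x)$. Theorem~\ref{thm:gap} replaces $\log(1/\mu_*)$ by the optimal factor $L(\mu)$, and for edit-Lipschitz functions it also covers periodic chains. The concentration inequalities under the IP gap in \cite{HLBernstein,Zhu} concern sums.

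The closest earlier result is due to Dedecker and Gou\"ezel \cite{DG}. They proved that an irreducible aperiodic chain on a general state space has a finite McDiarmid constant if and only if it is geometrically ergodic. Havet, Lerasle, Moulines and Vernet \cite{HLMV} gave an explicit constant in the forward direction, in terms of a small set and its return times. The converse in \cite{DG} is qualitative. It starts from a small set supplied by irreducibility, and it carries no information on a finite state space. Theorem~\ref{thm:equiv} makes both directions quantitative with absolute constants, and it obtains convergence in total variation without assuming irreducibility. Our proof of part~(\ref{it:upper}) follows the martingale scheme of \cite{DG}; the additional ingredient is the return-time estimate of Lemma~\ref{lem:return}. The proofs of the converse parts are of a different kind.

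Marton and Shields \cite{MS} showed that a form of concentration forces a finite-valued stationary process to be isomorphic to a Bernoulli shift; see also \cite{CGT}. That conclusion is much weaker than total variation mixing. Our overlap condition is of the type that appears in the zero--two law of Ornstein and Sucheston \cite{OS}. Walks on expanders of large girth, which we use for Theorem~\ref{thm:lower}, were used by Dikstein and Hopkins \cite[Section 11.3]{DH} as counterexamples to reverse hypercontractivity.

\section{Induced Markov chains}\label{sec:induced}
We study three chains built from $\mtx{P}$. The pair chain turns concentration into mixing, and the skeleton chain turns mixing into concentration. The segment chain turns an IP gap into mixing.

\subsection{The pair chain}
Fix an integer $a\geq0$ and define
\[\mtx{w}_k=(u_{-k},\,u_{a+k}),\qquad k\geq0.\]
Given $u_{-k},\dots,u_{a+k}$, the trajectory continues independently to the left and to the right. Thus $\{\mtx{w}_k\}$ is a Markov chain on $\Omega^2$ with kernel $\mtx{P}^*\otimes\mtx{P}$, and $\mtx{w}_k\sim\pi_{a+2k}$. For $a=\infty$ we take $\mtx{w}_k=(u_{-k},u'_k)$, where $\{u'_k\}$ is an independent stationary copy. The same statements then hold.

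Two features of this chain matter. Its kernel does not depend on $a$, and its occupation counts have bounded differences as functions of the original trajectory. The next lemma converts information on such counts into decorrelation.

\begin{lemma}\label{lem:martingale}
Let $M_0,\dots,M_n$ be a $[0,1]$-valued martingale for a filtration $\{\mathcal{G}_k\}$. For an interval $I$, let $S_I=\#\{0\leq k\leq n:M_k\in I\}$. Suppose that $\PP\{S_I=0\}\leq\varepsilon$ whenever $\E S_I\geq(n+1)/2$. Then every $\mathcal{G}_0$-measurable $\varphi$ with values in $[0,1]$ satisfies $|\Cov(\varphi,M_0)|\leq2\varepsilon$.
\end{lemma}
\begin{proof}
Let $m\in[0,1]$ be a median of $M_J$, where $J$ is independent and uniform on $\{0,\dots,n\}$. Then $I=[0,m]$ has $\E S_I\geq(n+1)/2$. Let $\sigma$ be the first $k$ with $M_k\leq m$, and let $\sigma=n$ if there is none. Optional stopping gives
\[M_0=\E[M_\sigma\mid\mathcal{G}_0]\leq m+\PP\{S_I=0\mid\mathcal{G}_0\}.\]
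Hence $\E(M_0-m)_+\leq\varepsilon$. The interval $[m,1]$ gives $\E(m-M_0)_+\leq\varepsilon$ in the same way. Therefore each of the two terms in
\[\Cov(\varphi,M_0)=\E[\varphi(M_0-m)]-\E[\varphi]\,\E[M_0-m]\]
has absolute value at most $\varepsilon$.
\end{proof}

For $a\in\{0,1,\dots,\infty\}$, let $\varepsilon_n(a)$ be the supremum of $\PP\{S=0\}$ over all counts
\[S=\sum_{k=0}^n\one_{A_k}(\mtx{w}_k),\qquad A_k\subseteq\Omega^2,\qquad\E S\geq\frac{n+1}{2}.\]
Such a count depends on at most $2(n+1)$ variables, with difference $1$ in each. Thus \eqref{eq:tail} gives
\begin{equation}\label{eq:eps}
\varepsilon_n(a)\leq e^{-(n+1)/(4K)}.
\end{equation}
This includes $a=\infty$, because \eqref{eq:K} extends to a function of two independent copies by applying it to one copy and then to the other.

We now show that any overlap between two lags is amplified to almost complete overlap.

\begin{lemma}\label{lem:overlap}
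For all $0\leq a<b\leq\infty$ and $n\geq0$,
\begin{equation}\label{eq:overlap}
\delta(a,b)\,\|\pi_{a+2n}-\pi_{b+2n}\|_{\TV}\leq2\varepsilon_n(a)+2\varepsilon_n(b).
\end{equation}
Moreover, for all $B,B'\subseteq\Omega$,
\begin{equation}\label{eq:rectangle}
|\pi_n(B'\times B)-\mu(B')\mu(B)|\leq2\varepsilon_n(0).
\end{equation}
\end{lemma}
\begin{proof}
Fix $A\subseteq\Omega^2$ and set $h_k=(\mtx{P}^*\otimes\mtx{P})^{n-k}\one_A$. For the pair chain with parameter $a$, the process $M_k=h_k(\mtx{w}_k)$ is a martingale with mean $\pi_{a+2n}(A)$. It satisfies the hypothesis of Lemma~\ref{lem:martingale} with $\varepsilon=\varepsilon_n(a)$. Let $\theta=\pi_a\wedge\pi_b$ and take $\varphi=\frac{d\theta}{d\pi_a}(\mtx{w}_0)$. The lemma yields
\[\left|\int h_0\,d\theta-\delta(a,b)\,\pi_{a+2n}(A)\right|\leq2\varepsilon_n(a).\]
The pair chain with parameter $b$ has the same function $h_0$, so in the same way
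\[\left|\int h_0\,d\theta-\delta(a,b)\,\pi_{b+2n}(A)\right|\leq2\varepsilon_n(b).\]
Subtracting and taking the supremum over $A$ proves \eqref{eq:overlap}. For \eqref{eq:rectangle}, apply Lemma~\ref{lem:martingale} with $a=0$, $A=\Omega\times B$ and $\varphi=\one_{B'}(u_0)$.
\end{proof}

\subsection{The skeleton chain}
Suppose that $t_\beta<\infty$. Set $m=\lceil8t_\beta\rceil$ and $y_k=u_{km}$. With $\gamma=1/32$, define the set of good starting points
\[G=\{x\in\Omega:\ \Delta_{km}(x)\leq\gamma^k\text{ for all }k\geq1\}.\]
Markov's inequality gives $q:=\mu(G^c)\leq2\sum_{k\geq1}(32e^{-8})^k\leq\gamma$.

\begin{lemma}\label{lem:return}
Let $\sigma=\min\{k\geq1:y_k\in G\}$. If $y_0\sim\mu$, or if $y_0$ is any fixed point of $G$, then $\PP\{\sigma>k\}\leq2^{-k}$ for all $k\geq0$.
\end{lemma}
\begin{proof}
Write $p_k=\PP\{\sigma>k\}$, so that $p_0=1$. For $k\geq1$ and either initial condition, we have $\PP\{y_k\notin G\}\leq q+\gamma^k$. Decomposing according to $\sigma$ gives
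\[\PP\{y_k\notin G\}=p_k+\sum_{j=1}^{k-1}\PP\{\sigma=j,\ y_k\notin G\}\geq p_k+\sum_{j=1}^{k-1}\PP\{\sigma=j\}\,(q-\gamma^{k-j}).\]
Since $\sum_{j<k}\PP\{\sigma=j\}=1-p_{k-1}$ and $\PP\{\sigma=j\}\leq p_{j-1}$, it follows that
\[p_k\leq qp_{k-1}+\gamma^k+\sum_{j=1}^{k-1}p_{j-1}\gamma^{k-j}.\]
If $p_j\leq2^{-j}$ for $j<k$, the right side is at most $2^{-k}(\frac1{16}+\frac1{16}+\frac2{15})$. The claim follows by induction.
\end{proof}

\subsection{The segment chain}
We first bound the averaged mixing time of a kernel that contracts in $L_2(\mu)$. This is where $L(\mu)$ enters.

\begin{lemma}\label{lem:entropy}
Let $\mtx{Q}$ be a kernel with invariant distribution $\mu$ and $\|\mtx{Q}-\mtx{\Pi}\|_\mu\leq1/2$. If $L=L(\mu)<\infty$, then $\beta_{\mtx{Q}}(n)\leq4e^{-3n/(16L)}$ for all $n\geq0$.
\end{lemma}
\begin{proof}
Let $F=\{x:\mu(x)\geq e^{-L}\}$, so that $\mu(F)\geq1/L$. We use the standard hitting estimate for expander walks \cite{AKS}. If $h$ vanishes on $F$, then $\|\mtx{\Pi}h\|_\mu^2\leq(1-1/L)\|h\|_\mu^2$ by Cauchy--Schwarz, and so
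\[\|\mtx{Q}h\|_\mu^2\leq\|\mtx{\Pi}h\|_\mu^2+\tfrac14\big(\|h\|_\mu^2-\|\mtx{\Pi}h\|_\mu^2\big)\leq\Big(1-\frac3{4L}\Big)\|h\|_\mu^2.\]
By iteration, the stationary $\mtx{Q}$-chain avoids $F$ at times $1,\dots,k$ with probability at most $e^{-3k/(8L)}$.

For $x\in F$ and $A\subseteq\Omega$, we have
\[|\mtx{Q}^k(x,A)-\mu(A)|\leq\mu(x)^{-1/2}\|(\mtx{Q}^k-\mtx{\Pi})\one_A\|_\mu\leq e^{L/2}2^{-k}.\]
The strong Markov property at the first visit to $F$ now gives $\beta_{\mtx{Q}}(2k)\leq e^{-3k/(8L)}+e^{L/2}2^{-k}$. For $k\geq2L$ the second term is at most $e^{-3k/8}$. For $k<2L$ we have $3e^{-3k/(8L)}\geq1$. Thus $\beta_{\mtx{Q}}(2k)\leq3e^{-3k/(8L)}$ for every $k$. Monotonicity and $3e^{3/16}\leq4$ handle odd $n$.
\end{proof}

An IP gap need not make any power of $\mtx{P}$ contract, but it does make an average of powers contract, as in \cite{Chatterjee}. We therefore replace the length-2 paths of \cite{HL} by paths of random length. Suppose that $\eta_p=\eta_p(\mtx{P})>0$, and now let $m=\lceil4/\eta_p\rceil\leq6/\eta_p$. Let $0=t_0<t_1<\cdots$ have independent increments, uniform on $\{m+1,\dots,2m\}$ and independent of the chain. The segments
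\[\mtx{s}_j=(u_{t_{j-1}+1},\dots,u_{t_j}),\qquad j\geq1,\]
form a stationary Markov chain on $\bigcup_{\ell=m+1}^{2m}\Omega^\ell$. Denote its kernel by $\mtx{P}_{\mathrm{seg}}$.

\begin{lemma}\label{lem:segment}
We have $t_\beta(\mtx{P}_{\mathrm{seg}})\leq CL(\mu)$.
\end{lemma}
\begin{proof}
The endpoints $u_{t_j}$ form a stationary chain with kernel $\mtx{Q}=\frac1m\sum_{\ell=m+1}^{2m}\mtx{P}^\ell$. If $h$ has mean zero, then so does $\mtx{Q}h$, and
\[\eta_p\|\mtx{Q}h\|_\mu\leq\|(\mtx{I}-\mtx{P})\mtx{Q}h\|_\mu=\frac1m\|(\mtx{P}^{m+1}-\mtx{P}^{2m+1})h\|_\mu\leq\frac2m\|h\|_\mu.\]
Hence $\|\mtx{Q}-\mtx{\Pi}\|_\mu\leq1/2$. Given $\mtx{s}_1$, the endpoint $u_{t_k}$ has law $\mtx{Q}^{k-1}(u_{t_1},\cdot)$, and $\mtx{s}_{k+1}$ is generated from $u_{t_k}$ by a fixed kernel. Thus $\beta_{\mtx{P}_{\mathrm{seg}}}(k)\leq\beta_{\mtx{Q}}(k-1)$ for $k\geq1$. We conclude by Lemma~\ref{lem:entropy} and \eqref{eq:prefactor}.
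\end{proof}

\section{Non-asymptotic bounds}\label{sec:bounds}
We now prove Theorem~\ref{thm:equiv}, Corollary~\ref{cor:main} and Theorem~\ref{thm:gap}.

\subsection{From concentration to mixing}
\begin{proof}[Proof of Theorem~\ref{thm:equiv}~(\ref{it:converse})]
Write $\delta=\delta(a,b)$. The distance $\|\pi_{a+k}-\pi_{b+k}\|_{\TV}$ is nonincreasing in $k$, since both measures evolve by the kernel $\mtx{I}\otimes\mtx{P}$. We apply \eqref{eq:overlap} and \eqref{eq:eps} with $n=\lfloor k/2\rfloor$ and obtain
\begin{equation}\label{eq:step}
\|\pi_{a+k}-\pi_{b+k}\|_{\TV}\leq\frac4\delta\,e^{-k/(8K)},\qquad k\geq0.
\end{equation}
For $b=\infty$ this is the claim.

Otherwise let $g=b-a$. By \eqref{eq:step}, the sequence $\{\pi_{a+k+jg}\}_{j\geq0}$ is Cauchy in total variation. By \eqref{eq:rectangle} and \eqref{eq:eps}, its limit agrees with $\mu\otimes\mu$ on rectangles, so the limit is $\pi_\infty$. Using $(1-e^{-z})^{-1}\leq1+1/z$, we find
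\[\beta(a+k)\leq\frac4\delta\sum_{j\geq0}e^{-(k+jg)/(8K)}\leq\frac4\delta\Big(1+\frac{8K}g\Big)e^{-k/(8K)}.\]
For a lazy chain, the choice $(a,b)=(0,1)$ gives $\beta(k)\leq72Ke^{-k/(8K)}$, and \eqref{eq:prefactor} applies.
\end{proof}

\begin{remark}
For lazy chains, the proof uses concentration only for the counts $\sum_k\one_{A_k}(u_{-k},u_{a+k})$ with $a\in\{0,1\}$. So the passage from the spectral gap to the mixing time already occurs for sums whose terms involve two states each.
\end{remark}

\begin{remark}
The symmetric counting estimator of \cite{HL} is driven by a kernel $\tilde{\mtx{P}}_2=\tilde{\mtx{S}}\tilde{\mtx{T}}$ with $\tilde{\mtx{T}}\tilde{\mtx{S}}=(\mtx{I}+\mtx{P})/2$. Entrywise, $\tilde{\mtx{P}}_2^2\geq\tilde{\mtx{P}}_2/2$, so this kernel has $\delta(1,2)\geq1/2$. The two-sided bound of Theorem~\ref{thm:intro1} therefore holds for $\tilde{\mtx{P}}_2$, whether or not the reversible matrix $\mtx{P}$ is lazy.
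\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}~(\ref{it:variance})]
For finite $a$, Chebyshev's inequality gives $\varepsilon_n(a)\leq2V/(n+1)$. Write $\mtx{P}=(\mtx{I}+\mtx{P}')/2$. Then $\pi_a$ is a $\mathrm{Bin}(a,1/2)$ mixture of the corresponding laws for $\mtx{P}'$, and so for $a\geq1$,
\[\|\pi_a-\pi_{a+1}\|_{\TV}\leq\|\mathrm{Bin}(a,\tfrac12)-\mathrm{Bin}(a+1,\tfrac12)\|_{\TV}=\frac12\max_i\binom ai2^{-a}\leq\frac1{2\sqrt a}.\]
Thus $\delta(a,a+j)\geq1/2$ for $1\leq j\leq\sqrt a$. Given $r\geq3$, take $n=\lfloor r/3\rfloor$ and $a=r-2n\geq r/3$. Then \eqref{eq:overlap} yields
\[\|\pi_r-\pi_{r+j}\|_{\TV}\leq48V/r,\qquad1\leq j\leq\sqrt{r/3}.\]
One can pass from $r$ to $2r$ in at most $C\sqrt r$ such steps, so $\|\pi_r-\pi_{2r}\|_{\TV}\leq CV/\sqrt r$. We sum this bound over $r,2r,4r,\dots$ and identify the limit by \eqref{eq:rectangle} as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}~(\ref{it:start})]
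Start the chain at $u_0=x$ and fix $A\subseteq\Omega$. The process $M_k=\mtx{P}^{n-k}(u_{k+1},A)$, $0\leq k\leq n$, is a martingale. Its counts $S_I$ depend on $n+1$ variables, so Lemma~\ref{lem:martingale} applies with $\varepsilon=e^{-(n+1)/(2K_x)}$. For $\varphi=\one\{u_1=x\}$ we have
\[\Cov(\varphi,M_0)=\mtx{P}(x,x)\big(\mtx{P}^n(x,A)-\mtx{P}^{n+1}(x,A)\big).\]
Hence $\|\mtx{P}^n(x,\cdot)-\mtx{P}^{n+1}(x,\cdot)\|_{\TV}\leq4e^{-(n+1)/(2K_x)}$. Since $\mtx{P}^n(x,\cdot)\to\mu$, summing these bounds proves the claim.
\end{proof}

\subsection{From mixing to concentration}
As in \cite{DG}, we discard the variables with large differences and then sample the Doob martingale at the returns to a good set.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}~(\ref{it:upper})]
We may assume that $t_\beta<\infty$. Let $m=\lceil8t_\beta\rceil$, $y_k$ and $G$ be as in Lemma~\ref{lem:return}. Put $c_i=0$ for $i>n$, and define
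\[b_k=\sum_{km<i\leq(k+1)m}c_i,\qquad k\geq0.\]
Since $\sum_kb_k^2\leq m\sum_ic_i^2$, it suffices to prove that $\log\E e^{f-\E f}\leq C\sum_kb_k^2$.

Replacing the variables of all blocks with $b_k>1/24$ by a fixed state changes $f$ by at most $24\sum_kb_k^2$. We may therefore assume that $b_k\leq1/24$ for all $k$. Set $s_k=\sum_{l\geq0}2^{-l}b_{k+l}$. Then
\[b_k\leq s_k\leq\frac1{12},\qquad\sum_ks_k^2\leq4\sum_kb_k^2.\]

Let $\mathcal{F}_k=\sigma(u_0,\dots,u_{km})$ and $M_k=\E[f\mid\mathcal{F}_k]$. Let $M'_k$ be obtained from $f$ by replacing the variables after time $km$ by those of an independent stationary copy, and averaging over that copy. Then $M'_0=\E f$ and $|M'_{k+1}-M'_k|\leq b_k$. We claim that
\begin{equation}\label{eq:decouple}
|M_k-M'_k|\leq2s_k\qquad\text{on }\{y_k\in G\}.
\end{equation}
To see this, hold the first $km$ variables fixed. For $i>km$, let $f_i$ be $f$ with the variables $km+1,\dots,i-1$ set to a fixed state. Then $f$ is a constant plus $\sum_{i>km}(f_i-f_{i+1})$. The $i$th term is bounded by $c_i$ and depends only on the variables from $i$ onward. Its expectations under the chain continued from $y_k$ and under the stationary copy therefore differ by at most $2c_i\Delta_{i-km}(y_k)$. If $i$ lies in block $k+l$ and $y_k\in G$, then $\Delta_{i-km}(y_k)\leq2^{-l}$. This proves \eqref{eq:decouple}.

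Let $\sigma_0=0$ and $\sigma_{j+1}=\min\{k>\sigma_j:y_k\in G\}$. Let $\mathcal{H}_0$ be trivial, and let $\mathcal{H}_j=\mathcal{F}_{\sigma_j}$ for $j\geq1$. The martingale $Z_j=\E[f\mid\mathcal{H}_j]$ has $Z_0=\E f$ and $Z_n=f$. By \eqref{eq:decouple}, $|Z_j-M'_{\sigma_j}|\leq2s_{\sigma_j}$ for all $j\geq0$. So on the event $\sigma_{j+1}-\sigma_j=r$, the increment $D_j=Z_{j+1}-Z_j$ satisfies
\[|D_j|\leq3\sum_{l=0}^rs_{\sigma_j+l}\leq\frac{r+1}4,\qquad D_j^2\leq9(r+1)\sum_{l=0}^rs_{\sigma_j+l}^2.\]
By Lemma~\ref{lem:return}, this event has probability at most $2^{1-r}$ given $\mathcal{H}_j$. We use $e^z\leq1+z+z^2e^{|z|}$ and $e^{1/4}/2<3/4$ to get
\[\E[e^{D_j}\mid\mathcal{H}_j]\leq1+9\sum_{r\geq1}2^{1-r}e^{(r+1)/4}(r+1)\sum_{l=0}^rs_{\sigma_j+l}^2\leq e^{V_j},\qquad V_j:=C\sum_{l\geq0}\Big(\frac34\Big)^ls_{\sigma_j+l}^2.\]
Each $V_j$ is $\mathcal{H}_j$-measurable, so $\exp(Z_j-Z_0-\sum_{i<j}V_i)$ is a supermartingale. The times $\sigma_j$ are distinct, and hence $\sum_jV_j\leq4C\sum_ks_k^2\leq16C\sum_kb_k^2$. The required bound follows.
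\end{proof}

Parts~(\ref{it:upper}) and~(\ref{it:converse}) give the inequalities of Theorem~\ref{thm:intro1}. Indeed, for a lazy chain either $K\geq t_\beta$, or $t_\beta\leq8K\log_2(72t_\beta)$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first statement follows from parts~(\ref{it:upper}) and~(\ref{it:converse}) of Theorem~\ref{thm:equiv} and from \eqref{eq:prefactor}. For the second, we may assume that $a=t(1-\varepsilon)$ is finite. We apply part~(\ref{it:converse}) with $b=\infty$ and $\delta(a,\infty)\geq\varepsilon$. For the third, note that $\mtx{P}^n(x,\cdot)$ is supported on at most $(D+1)^n$ vertices, each of $\mu$-mass at most $D/d$. Thus $\beta(n)\geq1-(D+1)^{n+1}/d$, which gives $t_\beta\geq c_D\log d$. Now apply Theorem~\ref{thm:intro1}.
\end{proof}

\subsection{Tail bounds under a spectral gap}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In each part we may assume that $L(\mu)$ is finite and that the gap is positive.

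For part~(\ref{it:edit}), note first that $|f(x)-f(x')|\leq j\kappa$ whenever $x,x'\in\Omega^n$ have a common subsequence of length at least $n-j$. Let $m=\lceil4/\eta_p\rceil$. If $n<m$, then the range of $f$ has length at most $n\kappa$, and Hoeffding's lemma gives $\log\E e^{f-\E f}\leq nm\kappa^2/8$.

If $n\geq m$, let $r=\lceil n/m\rceil\leq2n/m$. Define $F(\mtx{s}_1,\dots,\mtx{s}_r)$ to be $f$ evaluated at the first $n$ entries of the concatenation $\mtx{s}_1\cdots\mtx{s}_r$. Along the segment chain, $F=f(u_1,\dots,u_n)$. Suppose that one segment is replaced by another, possibly of a different length. The first $(n-2m)_+$ entries of the remaining segments occur, in order, among the first $n$ entries of both concatenations. Hence $F$ has differences $2m\kappa$. Theorem~\ref{thm:equiv}~(\ref{it:upper}) and Lemma~\ref{lem:segment} give
\[\log\E e^{f-\E f}\leq CL(\mu)\,r\,(2m\kappa)^2\leq8CL(\mu)\,nm\kappa^2.\]
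This proves part~(\ref{it:edit}). Applying it to multiples of $f$ gives Theorem~\ref{thm:intro2}.

For part~(\ref{it:mle}), one deletion and one insertion in $(u_1,\dots,u_{n+1})$ remove at most three transitions and create at most three. So $\|\mtx{R}_n-\mtx{D}_\mu\mtx{P}\|_*$ is $(3/n)$-edit-Lipschitz, and Theorem~\ref{thm:intro2} applies in stationarity. Starting from $\nu$ multiplies the probability of any event by at most $\|\nu/\mu\|_\infty$.

For part~(\ref{it:pseudo}), choose $k$ with $1-\|\mtx{P}^k-\mtx{\Pi}\|_\mu^2\geq k\eta_{ps}/2$. Then $k\leq2/\eta_{ps}$. The integer $m=k\lceil4/(k\eta_{ps})\rceil$ satisfies $m\leq6/\eta_{ps}$ and $\|\mtx{P}^m-\mtx{\Pi}\|_\mu\leq e^{-1}$. Since $\beta_{\mtx{P}}(n)\leq\beta_{\mtx{P}^m}(\lfloor n/m\rfloor)$, Lemma~\ref{lem:entropy} and \eqref{eq:prefactor} give $t_\beta(\mtx{P})\leq CmL(\mu)$. Theorem~\ref{thm:equiv}~(\ref{it:upper}) finishes the proof.
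\end{proof}

\section{Optimality of the entropy factor}\label{sec:optimal}
The construction rests on a simple property of trees. If a walk crosses a marked vertex, it cannot be rerouted around that vertex by changing a few of its states. We transfer this property to an arbitrary distribution $\mu$.

We use the graphs of Lubotzky, Phillips and Sarnak \cite{LPS} with $p=17$. For each large prime $q\equiv1\pmod4$, there is an $18$-regular graph on $q(q^2-1)$ or $q(q^2-1)/2$ vertices with girth at least $2\log_{17}q$. The second largest eigenvalue of its simple random walk is at most $2\sqrt{17}/18<1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $L=L(\mu)$, which we assume to be large. By the prime number theorem in arithmetic progressions, one of these graphs has $N\in[e^{L/4},e^{L/2}]$ vertices. Its girth is at least $c_0L$ for an absolute constant $c_0\in(0,1]$. Let $\mtx{A}$ be the transition matrix of its simple random walk, and let $\ell=\lfloor c_0L/100\rfloor$. Every ball of radius $3\ell$ induces a tree.

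We first construct the chain. Partition $[0,1)$ in two ways: into intervals of lengths $\mu(x)$ indexed by the states, and into intervals of length $1/N$ indexed by the vertices. A uniform point of $[0,1)$ then defines a random state $x\sim\mu$ together with a uniform random vertex $v$. Let $\mtx{J}h(v)=\E[h(x)\mid v]$, and define
\[\mtx{Q}=\mtx{J}^*\mtx{A}\mtx{J},\qquad\mtx{P}=(1-2\eta)\mtx{I}+2\eta\mtx{Q},\qquad n=\lceil\ell/(2\eta)\rceil.\]
A step of $\mtx{Q}$ samples a vertex given the state, moves to a random neighbor, and samples a state given that neighbor. The operator $\mtx{J}$ is a mean-preserving contraction. So $\mtx{Q}$ is $\mu$-reversible, and $\langle h,\mtx{Q}h\rangle_\mu\leq\frac12\|h\|_\mu^2$ when $h$ has mean zero. Hence $\mtx{P}$ is lazy and $\mu$-reversible, and its spectral gap is at least $\eta$.

Call a state \emph{clean} if its interval lies inside the interval of a single vertex. At most $N$ states are not clean. By the minimality in \eqref{eq:L}, the states of mass at least $e^{1-L}$ have total mass less than $1/(L-1)$. Therefore
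\[\mu\{\text{states that are not clean}\}\leq\frac1{L-1}+Ne^{1-L}\leq\frac2L.\]

Next we describe a typical trajectory. Let $v_0,v_1,\dots$ be a stationary simple random walk on the graph, and sample states $x_j$ independently given the vertices $v_j$. A clean state determines its vertex. So we can construct a stationary $\mtx{Q}$-chain that agrees with $\{x_j\}$ up to the first state that is not clean. The $\mtx{P}$-chain $u_1,u_2,\dots$ follows this $\mtx{Q}$-chain, making a jump at each time independently with probability $2\eta$. Let $J$ be the number of jumps among the times $1,\dots,n$. Let $E$ be the event that:
\begin{enumerate}
\item the states $x_0,\dots,x_{2\ell-1}$ are clean;
\item $0.9\ell\leq J\leq1.1\ell$, and the first and the last $\lceil n/10\rceil$ times each contain at most $0.15\ell$ jumps;
\item the distance from $v_0$ to $v_J$ is at least $0.7\ell$.
\end{enumerate}
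The first condition fails with probability at most $4\ell/L\leq0.04$. The second fails with probability $O(1/\ell)$, by Chebyshev's inequality. During the first $1.1\ell$ jumps, each jump increases the distance from $v_0$ with probability at least $17/18$, which is a drift of at least $8/9$. Given the second condition, the third therefore fails with probability $O(1/\ell)$. Hence $\PP(E)\geq0.9$ for large $L$.

On $E$, let $U_1$ and $U_2$ be the sets of vertices visited during the first and the last $\lceil n/10\rceil$ times. Call a vertex \emph{separating} if it lies on the geodesic from $v_0$ to $v_J$, at distance more than $0.15\ell$ from both ends. There are at least $0.3\ell$ separating vertices. A connected set of at most $2\ell$ vertices that meets $U_1$ lies in the ball of radius $3\ell$ about $v_0$. This ball is a tree, so if the set also meets $U_2$, then it contains every separating vertex.

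We now choose the marked vertices. Let $B$ consist of $\lceil N/(10\ell)\rceil$ independent uniform vertices. Consider the events
\[E_1=E\cap\{v_0,\dots,v_J\notin B\},\qquad E_2=E\cap\{B\text{ contains a separating vertex}\}.\]
For every choice of $B$ we have $|B|\leq N/(5\ell)$, and so $\PP(E_1)\geq0.9-2\ell|B|/N\geq1/2$. The average of $\PP(E_2)$ over $B$ is at least $0.9(1-e^{-0.03})\geq1/40$. Fix a set $B$ with $\PP(E_2)\geq1/40$.

Finally, let $\mathcal{T}$ be the family of connected vertex sets that have size at most $2\ell$ and avoid $B$. For $T\in\mathcal{T}$, let $\Omega_T$ be the set of clean states whose vertex is in $T$. Then $\mu(\Omega_T)\leq2\ell/N\leq0.01$. Define
\[\|\mtx{M}\|_*=\frac12\max_{T\in\mathcal{T}}\bigg|\sum_{u\in\Omega_T}\sum_{u'\in\Omega}\mtx{M}(u,u')\bigg|\leq\|\mtx{M}\|_{\TV}.\]
With this choice,
\[2\|\mtx{R}_n-\mtx{D}_\mu\mtx{P}\|_*=\max_{T\in\mathcal{T}}\Big|\frac1n\#\{1\leq k\leq n:u_k\in\Omega_T\}-\mu(\Omega_T)\Big|.\]
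On $E_1$, the set $\{v_0,\dots,v_J\}$ belongs to $\mathcal{T}$, so the right side is at least $0.99$. On $E_2$, every $T\in\mathcal{T}$ misses $U_1$ or $U_2$, so the right side is at most $0.9$. It follows that
\[\Var\|\mtx{R}_n-\mtx{D}_\mu\mtx{P}\|_*\geq\PP(E_1)\,\PP(E_2)\,(0.045)^2\geq c.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro3}]
The upper bound is Theorem~\ref{thm:gap}~(\ref{it:pseudo}). Suppose that $L(\mu)\geq L_0$. The function in Theorem~\ref{thm:lower} has differences $2/n$ in $n+1$ variables, so \eqref{eq:tail} bounds its variance by $2K/n$. Thus $K\geq cn/2$, which is the lower bound. If $L(\mu)<L_0$, the lower bound follows from Example~\ref{ex:refresh}.
\end{proof}

\appendix
\section{Comparison of the two time scales}\label{sec:appendix}
The following examples attain the two bounds of Theorem~\ref{thm:intro1}. The second also shows that some overlap assumption is necessary.

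\begin{example}[The upper bound is attained]\label{ex:refresh}
Let $\mtx{P}=(1-\eta)\mtx{I}+\eta\mtx{\Pi}$ with $0<\eta\leq1/2$, and let $x$ be a state with $0<\mu(x)\leq1/2$. Since $\beta(n)\leq(1-\eta)^n$, we have $t_\beta\leq1/\eta$. If $f$ counts the visits to $x$, then \eqref{eq:tail} gives
\[\mu(x)(1-\eta)^{n-1}\leq\PP\{f-\E f\geq n/2\}\leq e^{-n/(2K)}.\]
Letting $n\to\infty$ yields $K\geq1/(4\eta)$. Thus $K$ and $t_\beta$ are both of order $1/\eta$.
\end{example}

\begin{example}[The lower bound is attained]
Let $\Omega=\{\pm1\}^N$ and $\tau\geq2$. At each step, every coordinate is independently replaced by a fresh random sign with probability $1/\tau$. We claim that, for $N$ larger than an absolute constant,
\begin{equation}\label{eq:cube}
t_\beta\geq c\,\tau\log N,\qquad K\leq C\tau.
\end{equation}

The inner product $\langle u_0,u_n\rangle$ has mean $N(1-1/\tau)^n$ under $\pi_n$ and mean zero under $\pi_\infty$. Its variance is at most $N$ under both. By Chebyshev's inequality, $\beta(n)\geq1/2$ as long as $\sqrt N(1-1/\tau)^n\geq4$. This gives the first bound.

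For the second, let $\lambda$ be the law of $r$ consecutive terms of the symmetric $\pm1$ chain with one-step correlation $\rho$. This is an Ising measure. By the high-temperature theorem of Caputo, Menz and Tetali \cite{CMT}, there are absolute constants $\rho_0\in(0,1)$ and $C_0$ such that, for $0\le\rho\leq\rho_0$ and all $F\geq0$,
\begin{equation}\label{eq:AT}
\Ent_\lambda F\leq C_0\sum_{k=1}^r\E_\lambda\Ent_kF.
\end{equation}
Here $\Ent_k$ is the entropy in the $k$th variable given the others. In terms of relative entropy, \eqref{eq:AT} says that $\sum_kD(\nu_{-k}\|\lambda_{-k})\leq(r-1/C_0)D(\nu\|\lambda)$ for all $\nu$, where the subscript $-k$ omits time $k$.

This inequality passes to $\lambda^{\otimes N}$ with the same constant, when the $N$ signs at time $k$ are treated as one variable (compare \cite{CP}). Indeed, let $\nu$ be a law of two paths $(\xi,\zeta)$. The chain rule and convexity give
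\[D(\nu_{\xi_{-k},\zeta_{-k}}\|\lambda_{-k}^{\otimes2})\leq D(\nu_{\xi_{-k}}\|\lambda_{-k})+\E_\nu D(\nu_{\zeta_{-k}\mid\xi}\|\lambda_{-k}).\]
One sums over $k$ and argues by induction on $N$. Herbst's argument \cite[Section 6.1]{BLM} then shows that the skeleton $\{u_{km}\}$, with $m=\lceil\tau\log(1/\rho_0)\rceil$, has McDiarmid constant at most $\max\{1,C_0\}$.

Now let $f$ have differences $c_i$, and put $b_k=\sum_{km<i\leq(k+1)m}c_i$, with $b_{-1}=0$. Given the skeleton, the blocks between skeleton times are independent. They therefore contribute at most $\frac18\sum_kb_k^2$ to $\log\E e^{f-\E f}$. The conditional expectation of $f$ given the skeleton has differences $b_{k-1}+b_k$. Hence $\log\E e^{f-\E f}\leq C\sum_kb_k^2\leq Cm\sum_ic_i^2$, which proves \eqref{eq:cube}.

For $\tau=N$, the holding probability is $(1-\frac1{2N})^N\geq1/2$. The chain is then lazy and reversible, and \eqref{eq:cube} gives $K\leq Ct_\beta/\log t_\beta$. So the logarithm in Theorem~\ref{thm:intro1} cannot be removed. For $\tau=2$ and $N\to\infty$, the constant $K$ stays bounded while $t_\beta\to\infty$. So the lower bound of Theorem~\ref{thm:intro1} fails if laziness is dropped with nothing in its place.
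\end{example}

\begin{thebibliography}{99}
\bibitem{AKS} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Deterministic simulation in LOGSPACE. \emph{Proc. 19th ACM Symposium on Theory of Computing}, 132--140, 1987.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{Bradley} R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.}, 2:107--144, 2005.

\bibitem{CMT} P.~Caputo, G.~Menz and P.~Tetali. Approximate tensorization of entropy at high temperature. \emph{Ann. Fac. Sci. Toulouse Math.}, 24:691--716, 2015.

\bibitem{CP} P.~Caputo and D.~Parisi. Block factorization of the relative entropy via spatial mixing. \emph{Comm. Math. Phys.}, 388:793--818, 2021.

\bibitem{Chatterjee} S.~Chatterjee. Spectral gap of nonreversible Markov chains. \emph{Ann. Appl. Probab.}, 35, 2025.

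\bibitem{CGT} J.-R. Chazottes, S.~Gallo and D.~Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618, 2026.

\bibitem{DG} J.~Dedecker and S.~Gou\"ezel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.}, 20, no.~64, 2015.

\bibitem{DH} Y.~Dikstein and M.~Hopkins. Chernoff bounds and reverse hypercontractivity on HDX. arXiv:2404.10961, 2024.

\bibitem{HLMV} A.~Havet, M.~Lerasle, E.~Moulines and E.~Vernet. A quantitative McDiarmid's inequality for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.}, 25, 2020.

\bibitem{HLBernstein} D.~Huang and X.~Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv preprint, 2024.

\bibitem{HL} D.~Huang and X.~Li. Non-asymptotic estimates for Markov transition matrices via spectral gap methods. arXiv:2408.05963, 2024.

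\bibitem{LeonPerron} C.~A. Le\'on and F.~Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Ann. Appl. Probab.}, 14:958--970, 2004.

\bibitem{Lezaud} P.~Lezaud. Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.}, 8:849--867, 1998.

\bibitem{LPS} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8:261--277, 1988.

\bibitem{Marton} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24:857--866, 1996.

\bibitem{MS} K.~Marton and P.~C. Shields. The positive-divergence and blowing-up properties. \emph{Israel J. Math.}, 86:331--348, 1994.

\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press, 1989.

\bibitem{OS} D.~Ornstein and L.~Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. \emph{Ann. Math. Statist.}, 41:1631--1639, 1970.

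\bibitem{Paulin} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 20, no.~79, 2015.

\bibitem{Rio} E.~Rio. In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes. \emph{C. R. Acad. Sci. Paris S\'er. I}, 330:905--908, 2000.

\bibitem{Samson} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.}, 28:416--461, 2000.

\bibitem{WK} G.~Wolfer and A.~Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. \emph{Bernoulli}, 27:532--553, 2021.

\bibitem{Zhu} J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444, 2026.
\end{thebibliography}

\end{document}
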